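# THE COST OF STABILITY IN MULTIVARIATE ONE HIDDEN LAYER NEURAL NETWORK APPROXIMATION WITH MULTIPLE SPLINE ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study arbitrary, possibly nonlinear, methods that approximate complex valued functions of Hölder smoothness $s$ on a box of $\mathbb R^N$, $N\ge2$, by networks with one hidden layer of $M$ neurons. All weights may depend on the function. The activations are splines of degree $k\ge1$ with finitely many or dyadically spaced knots. They include $\mathrm{ReLU}^k$ and a cubic member of Anastassiou's class of general sigmoids. We prove that a method with error $O(M^{-s/N})$ has Lipschitz constant at least $M^{(1-2/p)/N-o(1)}$ in $L^p$, for every $2<p\le\infty$. For the two activations just named and $s\le N(k+1)$, the best error under a sufficiently large fixed bound on the Lipschitz constant in the uniform norm is $M^{-s/(N+1/(k+1))+o(1)}$. In the same setting we find the exact exponent of the mean square error when the bound is $M^\lambda$, $0<\lambda\le1/N$. For every general sigmoid we construct stable operators with $n^{N+1/2+\varepsilon}$ neurons that satisfy a Jackson inequality with step $1/n$.

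## 1. INTRODUCTION

Neural network operators with quantitative error bounds go back to Anastassiou [1]. In [2], the starting point of this article, he forms densities $\psi_i$ from general sigmoids $h_1,\dots,h_N$ and proves Jackson type inequalities for
$$A_n(f,x)=\frac{\sum_j f(j/n)\prod_i\psi_i(nx_i-j_i)}{\sum_j\prod_i\psi_i(nx_i-j_i)},$$
where $j/n$ runs over a box. These operators are contractions in the uniform norm, so they do not amplify errors in the data. The estimates for iterates in [2] rest on this fact.

The units of $A_n$ are products, however. A feed-forward network with one hidden layer is a sum of ridge functions,
$$g(x)=c_0+\sum_{j=1}^Mc_j\sigma_j(a_j\cdot x+b_j),\qquad a_j\in\mathbb R^N,\ b_j\in\mathbb R,\ c_j\in\mathbb C.\tag{1}$$
We ask how many such neurons are needed to be accurate and stable at the same time.

Much is known about accuracy alone. For smoothness $s$, Mhaskar [13] obtained the order $M^{-s/N}$ with infinitely differentiable non-polynomial activations. For $\mathrm{ReLU}^k(t)=t_+^k$ and $s\le(N+2k+1)/2$, a fixed hidden layer gives this order in $L^2$, by DeVore, Oskolkov and Petrushev [6], Petrushev [15], and Liu, Mao and Xu [11]. With free weights, Yang and Zhou [18] obtained it in the uniform norm for $s<(N+2k+1)/2$. Mao, Siegel and Xu [12] treated $2\le p\le\infty$. Both papers use Siegel's discrepancy theorem [16], and [18] points out that continuous dependence on the function is not guaranteed.

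Stability is discussed in [4], and discontinuity of best approximation in [10]. The theories of continuous and stable widths [5], [3] cannot exclude the order $M^{-s/N}$, since ordinary splines attain it linearly and stably.

We show that, for spline activations, this order forces polynomial instability in every $L^p$ with $p>2$, however the weights are chosen. In the uniform norm we determine the loss. For example, let ReLU networks approximate Lipschitz functions of two variables. Unrestricted methods give $M^{-1/2}$, while the best stable methods give $M^{-2/5+o(1)}$. Every method of order $M^{-1/2}$ amplifies some perturbation by $M^{1/2-o(1)}$.

The use of the Radon transform follows [14], [12]. Our arrangement of slabs is in the spirit of Fefferman [9]. The Neumann series in Lemma 2.1 is a device from signal recovery [7], and the directions in Lemma 2.4 are the linogram directions of tomography [8].

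## 2. BASICS

### 2.1. Activations and approximation methods

Throughout, $N\ge2$ and $Q=[-\frac12,\frac12]^N$. Other boxes reduce to $Q$ by an affine map. We write $x=(x_1,x')$, $B_r=\{|x|\le r\}$ and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.

Fix a real even Schwartz function $\varphi$ with $\hat\varphi=1$ on $B_{1/2}$ and $\operatorname{supp}\hat\varphi\subset B_1$. Put $\varphi_L=L^N\varphi(L\,\cdot)$. The same notation is used in one variable.

Let $s=l+\gamma$ with $l\in\mathbb Z_+$ and $0<\gamma\le1$. The norm $\|f\|_{C^s}$ is the largest of the supremum norms of the derivatives of order at most $l$ and the $\gamma$-Hölder seminorms of those of order $l$. Its unit ball on $Q$ is $\mathbb B^s$. In particular, $s=1$ corresponds to Lipschitz functions.

**Definition 2.1.** Fix integers $k\ge1$ and $K\ge1$. A *spline activation of degree $k$* is a continuous $\sigma:\mathbb R\to\mathbb R$ that is a polynomial of degree at most $k$ on every interval free of knots. All but at most $K$ of its knots must belong to $\{\pm2^j:j\in\mathbb Z_+\}$.

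We denote by $\Sigma_M$ the set of networks (1) in which each neuron has its own spline activation of degree $k$. For an arbitrary $\sigma$, the set $\Sigma_M(\sigma)$ consists of the networks with all $\sigma_j=\sigma$.

The *knot hyperplanes* of $g\in\Sigma_M$ are the hyperplanes on which some $a_j\cdot x+b_j$, $a_j\neq0$, equals a knot of $\sigma_j$. Let $0<\delta\le\frac12$. The knots of one activation in an interval $I$ can be covered by $C\log(1/\delta)$ intervals of length $\delta|I|$. Hence the knot hyperplanes that meet a fixed ball fall into at most
$$CM\log(1/\delta)\tag{2}$$
*bundles*, each consisting of parallel hyperplanes within distance $\delta$ of one another.

**Definition 2.2.** A continuous $\sigma$ has *order* $\alpha>1$ if some finite linear combination $\psi$ of functions $\sigma(at+b)$ is integrable and satisfies
$$\hat\psi(0)=1,\qquad|\hat\psi(\xi)|\le C(1+|\xi|)^{-\alpha}.\tag{3}$$

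**Remark.** (i) $\mathrm{ReLU}^k$ has degree $k$ and order $k+1$. Take a B-spline for $\psi$.

(ii) A *general sigmoid* in the sense of [2] is an odd, strictly increasing $h\in C^2(\mathbb R)$, strictly concave on $[0,\infty)$, with $h(+\infty)=1$. Its density $\psi(t)=\frac14(h(t+1)-h(t-1))$ has integral $1$. Since $h''\in L^1$, every general sigmoid has order $2$. The hyperbolic tangent has every order.

(iii) Let $h_*''$ be odd, continuous, and linear between consecutive points $\pm2^j$, with $h_*''(2^j)=-c\,16^{-j}$. Put $h_*'(t)=-\int_{|t|}^\infty h_*''$ and $h_*(0)=0$, and choose $c$ so that $h_*(+\infty)=1$. Then $h_*$ is both a general sigmoid and a spline activation of degree $3$. It has order $4$, because $h_*^{(4)}$ is a finite measure.

**Definition 2.3.** A *method* is any map $T:\mathbb B^s\to\Sigma_M$. We set
$$E_p(T)=\sup_{f\in\mathbb B^s}\|Tf-f\|_p,\qquad \operatorname{Lip}_p(T)=\sup_{f\ne\tilde f\in\mathbb B^s}\frac{\|Tf-T\tilde f\|_p}{\|f-\tilde f\|_p},$$
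with norms in $L^p(Q)$. The weights and activations may depend on $f$ in any way, and the weights need not be bounded.

### 2.2. Functions that almost annihilate a network

We say that $u$ *avoids* a hyperplane if its integral vanishes over that hyperplane and over all sufficiently close parallel ones. The first lemma lets us truncate such a function, even when the network has very large coefficients.

Put $H=10\sqrt N$, $R_0=H+3$ and $C_0=6k+2N+18$. Fix a smooth $\chi$ supported in $B_1$ and equal to $1$ on $B_{1/2}$.

**Lemma 2.1.** *Let $g\in\Sigma_M$, and let $u\in C^\infty(\mathbb R^N)$ avoid its knot hyperplanes. Suppose that $|\partial^\beta u(x)|\le\vartheta|x|^{-C_0}$ for $|x|\ge\frac12$ and $|\beta|\le C_0$. Then*
$$\Big|\int g\,\partial_1^{k+1}(\chi u)\Big|\le CM^{C_0}\vartheta\,\|g\|_{L^1(B_{R_0})}.\tag{4}$$

*Proof.* Write $g=\mathrm{const}+\sum_jg_j(a_j\cdot x)$ with $|a_j|=1$, and let $\mathcal Rv(a,b)=\int_{a\cdot x=b}v$. Take an even $\tilde\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. The distribution $g_j^{(k+1)}$ is supported at the knots, near which $\mathcal Ru(a_j,\cdot)=0$. Up to sign, the integral in (4) therefore equals
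$$\sum_j\big\langle g_j^{(k+1)},G(a_j,\cdot)\big\rangle,\qquad G(a,b)=a_1^{k+1}\tilde\chi(b)\,\mathcal R((1-\chi)u)(a,b).$$
We have $\|G\|_{C^l}\le C\vartheta$ for $l=2k+N+7$. Each term of the sum is independent of the orientation chosen for $a_j$.

By an even partition of unity on the sphere, it suffices to treat a part of $G$ supported where $|a_i|>1/(2\sqrt N)$, for one $i$. Write $x=(t,y)$ with $t=x_i$. Rewrite all the terms of $g$ that depend on $t$ as $\tilde g_j(t-\omega_j\cdot y)$. The quantity to be estimated becomes $\langle\mu,F\rangle$, where
$$\mu=\sum_j\delta_{\omega_j}\otimes\tilde g_j^{(k+1)},\qquad\|F\|_{C^l}\le C\vartheta,$$
and $F(\omega,t)$ is supported in $\{|\omega|\le2\sqrt N,\ |t|\le4\sqrt N\}$.

*Choice of a line.* Let $d(x)$ be the distance to the union of the knot hyperplanes. By (2), $\int_{B_{R_0}}d^{-1/2}\le CM$. So there is a set $Y$, of at least half the measure of $\{|y|\le1\}$ and contained in it, such that
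$$\int_{-H-1}^{H+1}d(t,y_0)^{-1/2}dt\le CM,\qquad y_0\in Y.\tag{5}$$
Fix $y_0\in Y$. There are points $t_\pm\in\pm[H,H+1]$ with $d(t_\pm,y_0)\ge3r$, where $r=cM^{-2}\le1$. The same knot hyperplanes cross all the segments $[t_-,t_+]\times\{y\}$ with $|y-y_0|\le r$.

Let $\mu_0$ be the part of $\mu$ belonging to these hyperplanes. It has finite support, and $\langle\mu,F\rangle=\langle\mu_0,F\rangle$. Express $\mu_0$ and $F$ in the coordinates $(\omega,t+\omega\cdot y_0)$.

Let $\kappa$ be a smooth cutoff equal to $1$ on $[t_-,t_+]$, with transitions of length $r$. For $|y-y_0|\le r$,
$$\hat\mu_0(\tau(y-y_0),\tau)=\big\langle\partial_t^{k+1}g(\cdot,y),\kappa e^{-i\tau\cdot}\big\rangle.$$
Consequently, for $\tau\ne0$ and $|\xi|\le r|\tau|$,
$$|\hat\mu_0(\xi,\tau)|\le C(|\tau|+r^{-1})^{k+1}\int_{-H-2}^{H+2}|g(t,y_0+\xi/\tau)|\,dt.\tag{6}$$

*The remaining frequencies.* Given any $(\xi,\tau)$, put $L=2(1+|\xi|+|\tau|)/r$ and $\delta=c(ML)^{-2}$. Let $Z$ be the projection of $\operatorname{supp}\mu_0$ on the last coordinate. By (5), the $\delta$-neighborhood of $Z$ has measure at most $CM\delta^{1/2}$. Take $0\le\theta\le1$ supported in this neighborhood, equal to $1$ near $Z$, and with $|\theta^{(j)}|\le C_j\delta^{-j}$.

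For small $c$, the map $w\mapsto\varphi_{2L}*(\theta w)$ has norm at most $\frac12$ on $L^\infty(\mathbb R)$. Solve $w=1+\varphi_{2L}*(\theta w)$, so that $|w^{(j)}|\le C_jL^j$, and set
$$e=\theta w-\varphi_{2L}*(\theta w).$$
Then $e=1$ near $Z$, $\hat e=0$ on $[-L,L]$, and $|\hat e(\tau')|\le C(\delta|\tau'|)^{-k-3}$. Since $\mu_0=e\mu_0$,
$$\hat\mu_0(\xi,\tau)=\frac1{2\pi}\int_{|\tau'|\ge L}\hat e(\tau')\,\hat\mu_0(\xi,\tau-\tau')\,d\tau'.$$
Estimate (6) applies to this integrand. It bounds $|\hat\mu_0(\xi,\tau)|$ by
$$C\delta^{-k-3}\int_{|\tau'|\ge L}|\tau'|^{-2}\int_{-H-2}^{H+2}\Big|g\Big(t,y_0+\frac{\xi}{\tau-\tau'}\Big)\Big|\,dt\,d\tau'.$$
The mean of this expression over $y_0\in Y$ is at most
$$CM^{6k+18}(1+|\xi|+|\tau|)^{2k+6}\|g\|_{L^1(B_{R_0})}.$$
Also $|\hat F|\le C\vartheta(1+|\xi|+|\tau|)^{-l}$, uniformly in $y_0$. Parseval's formula, averaged over $Y$, gives (4). $\square$

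Call a hyperplane *active* if it has an equation $X_1=\omega\cdot X'+t$ with $|\omega|\le1$ and $|t|\le2$. Only active hyperplanes enter the size of the next function. For a ball $D$, the sets $2D$ and $3D$ are its concentric dilates.

**Lemma 2.2.** *There is a closed ball $D$ with $3D\subset B_1$ such that, for every integer $A>N$, the following holds with some $c_0>0$. We have $|X_2|\ge2c_0$ on $3D$. If $q\ge2$, and the active members of a family of hyperplanes lie in at most $q$ slabs of thickness $c_0/q$, then there is a real $U\in C^\infty(\mathbb R^N)$ such that*

*(i) $U$ avoids every member of the family, and $\operatorname{supp}\hat U\subset\{|\zeta'|\le|\zeta_1|\}$;*

*(ii) for every $\beta$, $|\partial^\beta U|\le C_\beta q^{|\beta|}\log q$ on $2D$, and $|\partial^\beta U(X)|\le C_\beta(1+|X|)^{-A}$ outside $2D$;*

*(iii) $\partial_1^{k+1}U\ge\frac12$ on $B_{c_0}$.*

*The constants do not depend on $q$ or on the family.*

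*Proof.* Take a real nonzero $\eta\in C_c^\infty(\{|\omega|<1\})$. The symbol $\eta(\zeta'/\zeta_1)$ is even, homogeneous of degree zero, and smooth off the origin. Its kernel $\mathcal K$ is a multiple of the Dirac mass plus a smooth principal value kernel of degree $-N$ with spherical mean zero ([17], Ch. III).

The function $G(X)=(\partial_1^{k+1}\mathcal K)(-X)$ does not vanish identically off the origin. Otherwise $\zeta_1^{k+1}\eta(\zeta'/\zeta_1)$ would be a nonzero polynomial vanishing on an open set. Choose $D$ so that $G\ne0$ on $D$ and $3D\subset B_1\setminus\{X_2=0\}$. As $G$ is homogeneous of negative degree, Euler's identity shows that it is not a polynomial on $D$.

Let $V$ be the span of $G$ and the polynomials of degree at most $A$, as functions on $D$. Fix a smooth $\kappa\ge0$ that is positive exactly on the interior of $D$.

Suppose the slabs have thickness at most $c_1/q$. Choose $0\le\theta\le1$, vanishing near them, equal to $1$ at distance at least $c_1/q$ from them, and with $|\partial^\beta\theta|\le C_\beta q^{|\beta|}$. The set $D\cap\{\theta\ne1\}$ has measure $O(c_1)$. For small $c_1$ it follows that $\int\kappa\theta v^2\ge\frac12\int\kappa v^2$ for all $v\in V$.

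Hence there is $W=\kappa\theta v$, with $v$ in a fixed bounded subset of $V$, that is orthogonal to the polynomials of degree at most $A$ and satisfies $\int WG=1$. Put $U=\mathcal K*W$.

On $2D$, we obtain (ii) by splitting the singular integral at distance $1/q$. Outside $2D$, it follows from $|W|\le C$ and the vanishing moments. Since $\partial_1^{k+1}U(0)=1$, property (iii) holds for a small $c_0\le c_1$.

By the Fourier slice theorem, $\mathcal RU(a,\cdot)=\eta(a'/a_1)\mathcal RW(a,\cdot)$, with the factor read as zero if $a_1=0$. For a member of the family, there are three cases: this factor is zero, or the hyperplane misses $B_1$, or it is active and $W$ vanishes near it. This proves (i). $\square$

### 2.3. Ridge approximation of band limited functions

In this subsection $\sigma$ is any activation of order $\alpha>1$. We begin with one variable.

**Lemma 2.3.** *Let $A\ge1$ and $\ell,q\ge16$. There are a space $V$ spanned by at most $C\ell q$ functions $\sigma(at+b)$, and a function $\Gamma\ge0$ vanishing on $[-3,3]$ with $\int\Gamma\le Cq^{-\alpha}$, with the following property. For each $\rho\in[1,2]$, some $S_\rho\in V$ satisfies*
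$$S_\rho(t)=e^{i\rho t}+\int\nu_\rho(u)e^{i(\rho+u)t}du+O(\ell^{-A}),\qquad|t|\le\ell,\tag{7}$$
*where $|\nu_\rho|\le\Gamma$. The constants depend only on $\sigma$, $\alpha$ and $A$.*

*Proof.* Let $w(t)=\tilde\chi(t/\ell)$, with $\tilde\chi$ as in Lemma 2.1. Consider the Banach space of functions $v(t)=\int e^{i\xi t}d\mu(\xi)$ with norm $\int(1+\ell|\xi-\rho|)^{A+1}d|\mu|$. Multiplication by $w$ has norm at most $C_1$, independently of $\ell$ and $\rho$.

After a fixed dilation of the function $\psi$ in (3), we have $|1-\hat\psi|\le1/(2C_1)$ on $[-3,3]$. Let $\mathcal M$ be the Fourier multiplier $(1-\hat\psi)1_{[-3,3]}$. The equation $v=e^{i\rho t}+\mathcal M(wv)$ has a solution of norm at most $2$. Put $c=wv$. Then
$$c(t)=\int e^{i\xi t}\gamma(\xi)\,d\xi,\qquad|\gamma(\xi)|\le C\ell(1+\ell|\xi-\rho|)^{-A-1}.$$
With $\gamma_0=\gamma1_{[-3,3]}$, we have $\|\gamma-\gamma_0\|_1\le C\ell^{-A}$. On $[-\ell,\ell]$, where $c=v$, this gives
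$$e^{i\rho t}=c(t)-\mathcal Mc(t)=\int e^{i\xi t}\hat\psi(\xi)\gamma_0(\xi)\,d\xi+O(\ell^{-A}).$$

Let $t_j=2\pi j/q$. By Poisson summation,
$$S_\rho(t):=\frac{2\pi}q\sum_{|t_j|\le2\ell}c(t_j)\psi(t-t_j)=\int e^{i\xi t}\hat\psi(\xi)\sum_{m\in\mathbb Z}\gamma(\xi-mq)\,d\xi.$$
Since $\alpha>1$, replacing $\gamma$ by $\gamma_0$ costs $O(\ell^{-A})$. The term $m=0$ then gives $e^{i\rho t}+O(\ell^{-A})$. The other terms give (7) with
$$\Gamma(u)=C\sum_{m\ne0}|mq|^{-\alpha}\,\ell(1+\ell|u-mq|)^{-A-1}1_{\{|u-mq|\le5\}}.\qquad\square$$

**Lemma 2.4.** *Fix $B\ge1$, and let $L\ge16$ and $16\le q\le L^B$. There is a linear operator $S$, with values in a span of at most $CL^Nq\log L$ neurons, such that every bounded $f$ on $\mathbb R^N$ with spectrum in $B_{L/2}$ satisfies*
$$\|Sf-f\|_{L^\infty(Q)}\le CLq^{-\alpha}\|f\|_\infty,\qquad\|Sf-f\|_{L^2(Q)}\le Cq^{-\alpha}\log L\,\|f\|_\infty.\tag{8}$$

*Proof.* Let $\|f\|_\infty=1$. Multiply $f$ by a fixed smooth cutoff supported in $(-1,1)^N$ and equal to $1$ on $Q$. Expand the product in the first variable as $F=\sum_{r\in\mathbb Z}e^{irx_1}F_r(x')$ for $|x_1|\le\pi$.

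Write $r=\rho_r\mu_r$ with $1\le\rho_r<2$ and $\mu_r\in\{0,\pm1,\pm2,\pm4,\dots\}$, taking $\rho_0=1$. Expand $F_r$ in a Fourier series of period $2\pi/\rho_r$ in each variable. On $Q$ we obtain
$$f(x)=\sum_r\sum_{v\in\mathbb Z^{N-1}}c_{r,v}\,e^{i\rho_r(\mu_rx_1+v\cdot x')}.$$
The coefficient $c_{r,v}$ is a bounded multiple of $\hat F(r,\rho_rv)$. The assumption on the spectrum gives $|\hat F(\xi)|\le C_A|\xi|^{-A}$ for $|\xi|>L$ and every $A$. Thus keeping only $|r|,|v|_\infty\le L$ causes an error smaller than any power of $1/L$.

Put $P_r(z)=\sum_{|v|_\infty\le L}c_{r,v}e^{iv\cdot z}$. Then $\|P_r\|_\infty\le C$ and $\sum_r\|P_r\|^2_{L^2(\mathbb T^{N-1})}\le C$. Apply Lemma 2.3 with $\ell=NL$ and $A\ge N+\alpha B$, and define
$$Sf(x)=\sum_{|r|,|v|_\infty\le L}c_{r,v}\,S_{\rho_r}(\mu_rx_1+v\cdot x').$$
There are $O(L^{N-1}\log L)$ vectors $(\mu_r,v)$, each carrying $O(Lq)$ neurons. By (7),
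$$Sf(x)-f(x)=\int\sum_{|r|\le L}\nu_{\rho_r}(u)\,e^{i(r+u\mu_r)x_1}P_r((\rho_r+u)x')\,du+O(q^{-\alpha}).$$
The first inequality in (8) follows at once.

For the second, fix $u$ with $|u|\ge3$ and one of the $O(\log L)$ values of $\mu_r$. The corresponding terms are orthogonal in $x_1\in[-\pi,\pi]$. Since $|\rho_r+u|\ge1$, their sum has $L^2(Q)$ norm at most $C\Gamma(u)$. Integration in $u$ finishes the proof. $\square$

## 3. MAIN RESULTS

We first relate the width, accuracy and stability of an arbitrary method.

**Theorem 3.1.** *Let $N\ge2$, $s>0$, $2<p\le\infty$ and $\varepsilon>0$. There is $n_0=n_0(N,k,K,s,p,\varepsilon)$ such that the following holds for all integers $n\ge n_0$ and $M\ge1$. If $T:\mathbb B^s\to\Sigma_M$ satisfies $E_2(T)\le n^{-s-\varepsilon}$, then*
$$\operatorname{Lip}_p(T)\ge n^{1-\frac2p-\varepsilon}\Big(1+\frac M{n^N}\Big)^{-(k+1)-\frac Np}.\tag{9}$$

The idea is that a change of the data in one part of a thin slab forces a change of the network in another part of it. About $n$ such responses can meet at one point while their sources hardly overlap. A random target prevents the method from concentrating its neurons on a few slabs.

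*Proof.* The constant functions $0$ and $1$ show that $\Lambda:=\operatorname{Lip}_p(T)\ge\frac12$ for large $n$. We may therefore assume that $M\le n^{N+1}$ and $\Lambda<\infty$.

Put $R=n^\delta$. We write $u\lessapprox v$ if $u\le CR^{C'}v$, where $C'$ depends only on $N,k,s$, and $C$ does not depend on $n,M,T$. Fix $\delta>0$ so small that all these powers of $R$ are at most $n^{\varepsilon/4}$. Then fix a large $A$ in Lemma 2.2. A quantity is *negligible* if it is $O(n^{-B})$, where $B$ can be made as large as needed by the choice of $A$.

We use the variable $z=2R_0Rx$. This turns $Q$ into $\Omega=[-R_0R,R_0R]^N$ and does not change $\Lambda$. In integrals, the functions $Tf$ are set equal to zero outside $\Omega$.

*Step 1. Test functions.* Consider the $n^N$ indices $S=(m,j)$ with
$$m=(m_2,\dots,m_N)\in\{2,4,\dots,2n\}^{N-1},\qquad 1\le j\le n.$$
Fix a nonzero smooth $\phi$ supported in $B_{c_0}$ with $0\le\phi\le1$, and put
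$$X^S(z)=(nz_1-m\cdot z'-j,\ z'),\qquad w_S=\phi\circ X^S,\qquad D_S=\{z:X^S(z)\in3D\}.$$
All the sets $D_S$ and $\operatorname{supp}w_S$ lie in one fixed ball, and $dX^S=n\,dz$.

Divide the indices into $n^{N-2}$ *classes* according to the value of $(m_3,\dots,m_N)$. For every class $\mathcal C$ and every $z$,
$$\Big\|\sum_{S\in\mathcal C:\ z\in D_S}w_S\Big\|_\infty\le C.\tag{10}$$
Indeed, if $z\in D_S$ and $w_S(\tilde z)\ne0$, then $|z_2-\tilde z_2|\ge c_0$ and $|n(z_1-\tilde z_1)-m\cdot(z'-\tilde z')|\le2$. This leaves boundedly many values of $m_2$, and then of $j$.

For $y=(y_S)$ with $|y_S|\le1$, define
$$f_y=a\sum_Sy_Sw_S,\qquad a=n^{-s-\frac{N-1}2-\frac\varepsilon2}.$$
Let $\mathcal Y$ be the closed convex set of those $y$ for which $f_y$, as a function of $x$, belongs to $\mathbb B^s$.

Take the $y_S$ independent and uniformly distributed on a fine, finite, symmetric, equally spaced grid in $[-1,1]$. At each point, $O(n^{N-1})$ of the $w_S$ are nonzero, and $|\partial^\beta w_S|\le Cn^{|\beta|}$. Hoeffding's inequality on a net of mesh $n^{-N}$ shows that, with probability at least $1-1/n$,
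$$\|\partial^\beta f_y\|_\infty\le Ca\,n^{|\beta|+\frac{N-1}2}\log n,\qquad|\beta|\le s+1.$$
The $C^s$ norm in the variable $x$ is then $\lessapprox n^{-\varepsilon/2}$. Hence $y\in\mathcal Y$ with probability at least $1-1/n$.

*Step 2. Good indices.* For $y\in\mathcal Y$, put $v_y=Tf_y-f_y$, so that $\|v_y\|_2\lessapprox n^{-s-\varepsilon}$. Let $\Pi_m$ be the Fourier projection onto the cone $\{|n\xi'/\xi_1+m|\le1\}$. These cones have disjoint interiors. Therefore the numbers
$$b_S(y)^2=\int|\Pi_mv_y|^2\,(1+|X_1^S|)^{-2}\,dX^S$$
have sum at most $Cn\|v_y\|_2^2$. For at least $99\%$ of the indices,
$$b_S(y)\lessapprox a\,n^{-\varepsilon/2}.\tag{11}$$

Fix a representation (1) of $Tf_y$. A hyperplane $z_1=\omega\cdot z'+t$ is active in the coordinates $X^S$ exactly when $|n\omega-m|\le1$ and $|nt-j|\le2$. All such hyperplanes meet $B_3$. By (2), the knot hyperplanes that meet $B_3$ form $O(M\log n)$ bundles of thickness $n^{-4}$. Each bundle contains active hyperplanes for boundedly many $S$. Put
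$$q=C(1+M/n^N)\log n$$
with $C$ large. Then at least $99\%$ of the indices have at most $q/2$ such bundles.

Call $S$ *good for $y$* if $y\in\mathcal Y$, this bound on the bundles holds, and (11) holds.

*Step 3. The response on $D_S$.* The frequency variable $\zeta$ of $X^S$ corresponds to the frequency $\xi=(n\zeta_1,\zeta'-m\zeta_1)$ of $z$. For all $S$ in one class, the ball $|\zeta|\le qR$ lies in the parallelepiped
$$|\xi_1|,|\xi_2|\le3nqR,\qquad|\xi_i+m_i\xi_1/n|\le qR\quad(3\le i\le N).$$
Let $P$ be a smooth even Fourier cutoff adapted to this parallelepiped and equal to $1$ on it. It depends only on the class. It is uniformly bounded on $L^1$, and Hölder's inequality gives
$$\|Pv\|_\infty\lessapprox(n^2q^N)^{1/p}\|v\|_p.\tag{12}$$

Suppose that $y$ and $\tilde y$ differ only in the coordinate $S$, that $|y_S-\tilde y_S|\ge\frac12$, and that $S$ is good for both. We claim that $g=Tf_y-Tf_{\tilde y}$ satisfies
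$$\int_{D_S}|Pg|\,dz\gtrapprox a\,n^{-1}q^{-k-1}.\tag{13}$$

On $\Omega$, the function $g$ is a network in $\Sigma_{2M}$. Moreover
$$g=a(y_S-\tilde y_S)w_S+v_y-v_{\tilde y},\qquad\|g\|_1\lessapprox1.\tag{14}$$
In the coordinates $X=X^S$, its active knot hyperplanes lie in at most $q$ slabs of thickness $Cn^{-3}\le c_0/q$. Let $U$ be given by Lemma 2.2 and put $\Phi=\partial_1^{k+1}U$. Write $\langle\cdot,\cdot\rangle$ for integration with respect to $dX$.

Apply Lemma 2.1 to $U\circ X^S$ in the variable $z/R$. Since $|z|\le C(1+|X^S(z)|)$, we may take $\vartheta=C(nR)^{C_0}R^{-A}$, which is negligible. The same decay shows that removing the cutoff $\chi$ on $\Omega$ has a negligible effect. Thus $\langle g,\Phi\rangle$ is negligible.

With convolutions in the variable $X$, set
$$\Phi_1=\varphi_R*\Phi,\qquad\Phi_2=(\varphi_{qR}-\varphi_R)*\Phi.$$
The function $\varphi$ is rapidly decreasing and its moments of positive order vanish. Together with Lemma 2.2(ii), this gives the following:

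- $\Phi-\Phi_1-\Phi_2$ is uniformly negligible;
- $\Phi-\Phi_1$ and $\Phi_2$ are uniformly negligible outside $3D$;
- $|\Phi_2|\le Cq^{k+1}\log q$;
- $|\Phi_1(X)|\le CR^{k+1}(1+|X|)^{-A}\log q$, as one sees by placing the derivatives on $\varphi_R$.

By Lemma 2.2(iii), $\langle w_S,\Phi_1\rangle\ge c>0$. By Lemma 2.2(i), the Cauchy–Schwarz inequality and (11),
$$|\langle v_y,\Phi_1\rangle|=|\langle\Pi_mv_y,\Phi_1\rangle|\lessapprox b_S(y)\lessapprox a\,n^{-\varepsilon/2},$$
and likewise for $\tilde y$. Hence (14) yields $|\langle g,\Phi_1\rangle|\ge ca/4$ for large $n$. Since $\langle g,\Phi\rangle$ is negligible,
$$|\langle Pg,\Phi_2\rangle|=|\langle g,\Phi_2\rangle|\ge ca/8.$$
The bounds for $\Phi_2$ now prove (13).

*Step 4. Adding the responses.* Let $y^S$ be obtained from $y$ by drawing the coordinate $S$ again, independently. Put
$$J_S=\int_{D_S}|P(Tf_y-Tf_{y^S})|\,dz$$
if $y,y^S\in\mathcal Y$, and $J_S=0$ otherwise.

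Choose $S$ uniformly at random. The pairs $(S,y)$ and $(S,y^S)$ have the same distribution. The probability that the two values of the coordinate $S$ differ by at least $\frac12$ tends to $9/16$ as the grid is refined. By Step 2, the hypotheses of (13) hold with probability at least $\frac12$. Thus
$$\sum_S\mathbb EJ_S\gtrapprox a\,n^{N-1}q^{-k-1}.\tag{15}$$
Each $J_S$ is bounded and upper semicontinuous. Letting the mesh tend to zero, we obtain (15) for coordinates uniformly distributed on $[-1,1]$.

Fix a class $\mathcal C$ and a point $z$, and let $\Theta(y)=P(Tf_y)(z)$ on $\mathcal Y$. All $f_y$ are supported in a fixed ball, so (12) gives
$$|\Theta(y)-\Theta(\tilde y)|\le\Lambda'\|f_y-f_{\tilde y}\|_\infty,\qquad\Lambda'\lessapprox\Lambda(n^2q^N)^{1/p}.$$
By Rademacher's theorem, $\Theta$ is differentiable almost everywhere in $\mathcal Y$. At such a point, differentiate along vectors with entries $\pm1$ at the indices appearing in (10), and $0$ elsewhere. Treating the real and imaginary parts separately, we obtain
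$$\sum_{S\in\mathcal C:\ z\in D_S}\Big|\frac{\partial\Theta}{\partial y_S}\Big|\le C\Lambda'a.$$
Since $\mathcal Y$ is convex, integration along coordinate lines gives
$$\mathbb E\Big[1_{\{y,y^S\in\mathcal Y\}}|\Theta(y)-\Theta(y^S)|\Big]\le2\,\mathbb E\Big[1_{\mathcal Y}\Big|\frac{\partial\Theta}{\partial y_S}\Big|\Big].$$
Sum over $S$, integrate over $z$ in the fixed ball, and sum over the classes. The result is $\sum_S\mathbb EJ_S\le Cn^{N-2}\Lambda'a$. Comparison with (15) gives
$$\Lambda\gtrapprox n^{1-2/p}q^{-k-1-N/p},$$
which implies (9) for large $n$. $\square$

In the opposite direction, linear operators suffice, and the activation need not be a spline.

**Theorem 3.2.** *Let $\sigma$ have order $\alpha>1$, and let $0<s\le N\alpha$ and $0<\varepsilon\le1$. For large $n$ and $1\le q\le n$, there is a linear operator $T:C(Q,\mathbb C)\to\Sigma_M(\sigma)$, with a fixed hidden layer and $M\le n^{N+\varepsilon}q$, such that*

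*(i) $\|Tf\|_\infty\le C(1+nq^{-\alpha})\|f\|_\infty$;*

*(ii) $\|Tf-f\|_2\le Cn^{-s}\|f\|_{C^s}$;*

*(iii) $\|Tf-f\|_\infty\le C(1+nq^{-\alpha})n^{-s}\|f\|_{C^s}$.*

*Here $C$ depends only on $N$ and $s$. The threshold for $n$ may also depend on $\sigma$, $\alpha$ and $\varepsilon$.*

*Proof.* Extend $f$ to $\mathbb R^N$ by higher order reflections and a cutoff. This extension is linear and bounded in both the uniform and the $C^s$ norms. Put $f_j=\varphi_{2^j}*f$, so that $\|f-f_j\|_\infty\le C2^{-js}\|f\|_{C^s}$.

Let $2^{j_0}$ and $2^J$ be the largest powers of two not exceeding $n^{\varepsilon/(4s+4)}$ and $n$, respectively. Set $\Delta_{j_0}=f_{j_0}$ and $\Delta_j=f_j-f_{j-1}$ for $j_0<j\le J$. Then
$$\|\Delta_j\|_\infty\le C\|f\|_\infty,\qquad\|\Delta_j\|_\infty\le Cn^{\varepsilon/4}2^{-js}\|f\|_{C^s}.$$

Let $S_j$ be the operator of Lemma 2.4 with $L=2^{j+1}$ and $q_j=n^{\varepsilon/2}q(n/2^j)^N$. The condition $q_j\le L^B$ holds with a fixed $B$. Define $Tf=\sum_jS_j\Delta_j$. Its width is $O(n^{N+\varepsilon/2}q\log^2n)$. Since $s\le N\alpha$,
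$$q_j^{-\alpha}\|\Delta_j\|_\infty\le Cn^{-\varepsilon/4}q^{-\alpha}\min\{\|f\|_\infty,\ n^{-s}\|f\|_{C^s}\}.$$
We estimate $Tf-f_J$ by summing (8) over $j$. For large $n$, the factor $n^{-\varepsilon/4}$ absorbs the logarithms and the constants of Lemma 2.4. Adding the bounds for $f_J$ and $f-f_J$ proves (i)–(iii). $\square$

The two theorems meet. For $2\le r\le\infty$, put
$$e_r(M,\Lambda)=\inf\{E_r(T):\ T:\mathbb B^s\to\Sigma_M(\sigma),\ \operatorname{Lip}_\infty(T)\le\Lambda\}.$$

**Theorem 3.3.** *Let $N\ge2$, and let $\sigma$ be a spline activation of degree $k$ and order $k+1$, for example $\mathrm{ReLU}^k$ or, with $k=3$, the sigmoid $h_*$. Let $0<s\le N(k+1)$. Then, as $M\to\infty$:*

*(i) for every fixed $\Lambda\ge\Lambda_0(N,s)$ and every $2\le r\le\infty$,*
$$e_r(M,\Lambda)=M^{-\frac{s}{N+1/(k+1)}+o(1)};\tag{16}$$

*(ii) for $0<\lambda\le1/N$,*
$$e_2(M,M^\lambda)=M^{-s\frac{k+1+\lambda}{N(k+1)+1}+o(1)}.\tag{17}$$

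*The same formulae hold with $\Sigma_M$ in place of $\Sigma_M(\sigma)$.*

*Proof.* Put $\alpha=k+1$ and $\nu=(\alpha+\lambda)/(N\alpha+1)$, with $\lambda=0$ in case (i). Then $\lambda\le\nu\le1/N$ and $\alpha(1-N\nu)=\nu-\lambda$. Let $\eta>0$ be small, and let $\varepsilon$ be small in terms of $\eta$.

For the lower bounds, take $n=\lceil M^{\nu+\eta}\rceil$. If $E_2(T)\le n^{-s-\varepsilon}$, then Theorem 3.1 gives
$$\operatorname{Lip}_\infty(T)\ge2^{-\alpha}n^{1-\varepsilon}\min\{1,(n^N/M)^\alpha\}\ge M^{\lambda+\eta/2}$$
for large $M$. This is not allowed. Hence $E_r(T)\ge E_2(T)>n^{-s-\varepsilon}$ for every admissible $T$.

For the upper bounds, apply Theorem 3.2 with $n=\lfloor M^{\nu-\eta}\rfloor$ and $q=M^{1-N\nu}$. Then $1\le q\le n$, the width is at most $M$, and $nq^{-\alpha}\le M^{\lambda-\eta}$. The operator is admissible for large $M$. Its error is $O(n^{-s})$ in $L^2$, and in case (i) also in the uniform norm. Letting $\eta\to0$ completes the proof. $\square$

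**Corollary 3.4.** *Let $N\ge2$ and $s>0$, and let the methods $T_M:\mathbb B^s\to\Sigma_M$ satisfy $E_2(T_M)\le M^{-s/N+o(1)}$. Then*
$$\operatorname{Lip}_p(T_M)\ge M^{\frac1N\left(1-\frac2p\right)-o(1)},\qquad2<p\le\infty.\tag{18}$$

*Proof.* Apply Theorem 3.1 with $n=\lfloor M^{1/N-\eta}\rfloor$ and $\varepsilon$ small in terms of $\eta$. Then let $\eta\to0$. $\square$

**Remark.** The corollary applies to every selection of the $\mathrm{ReLU}^k$ approximants of order $M^{-s/N}$, $k\ge1$, obtained in [18] and [12]. For $s\le N(k+1)$, its exponent at $p=\infty$ is sharp under the stated hypothesis, by (17) with $\lambda=1/N$. In the same range there is no instability at $p=2$. Indeed, the orthogonal projection onto the span of the neurons of Theorem 3.2 with $q=1$ has error $M^{-s/N+o(1)}$ and $\operatorname{Lip}_2=1$.

We return to the sigmoids of [2]. Here $\omega_1$ is the first modulus of continuity with respect to $\|\cdot\|_\infty$.

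**Theorem 3.5.** *Let $N\ge2$.*

*(i) For every general sigmoid $h$, every $\varepsilon>0$ and all large $n$, there are linear operators $T_n:C(Q,\mathbb C)\to\Sigma_M(h)$ with $M\le n^{N+1/2+\varepsilon}$. They use only the values of $f$ on a grid of step $1/n$, and they satisfy*
$$\|T_nf-f\|_\infty\le C\omega_1\Big(f,\frac1n\Big),\qquad\|T_nf-T_n\tilde f\|_\infty\le C\|f-\tilde f\|_\infty.\tag{19}$$

*(ii) For $h=h_*$, the width $n^{N+1/4+\varepsilon}$ suffices. Conversely, any maps $T_n:C(Q,\mathbb C)\to\Sigma_M(h_*)$, linear or not, that satisfy (19) with a fixed $C$ have $M\ge n^{N+1/4-o(1)}$.*

*Proof.* Take $T$ from Theorem 3.2 with $s=1$ and $q=n^{1/\alpha}$, where $\alpha=2$ in general and $\alpha=4$ for $h_*$. Let $I_nf$ be the piecewise multilinear interpolant on the grid, and let $x_0$ be a vertex of $Q$. Then
$$\|I_nf-f\|_\infty\le\omega_1(f,1/n),\qquad\|I_nf-f(x_0)\|_{C^s}\le Cn\,\omega_1(f,1/n).$$
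So $T_nf=f(x_0)+T(I_nf-f(x_0))$ satisfies (19). The converse is (16) with $s=1$ and $k=3$. $\square$

**Remark.** The density of $h_*$ is $O(|t|^{-3})$, so its discrete first absolute moments are bounded. The operator $A_n$ built from $h_*$ therefore satisfies (19) with $O(n^N)$ product units. By Theorem 3.5, no choice of weights reproduces these two properties with $O(n^N)$ ridge neurons activated by $h_*$.

## 4. CONCLUSION

For one hidden layer and spline activations, the order $M^{-s/N}$ is incompatible with Lipschitz stability in $L^p$ for every $p>2$. For $\mathrm{ReLU}^k$ and $h_*$, with $s\le N(k+1)$, we found the exact exponent of stable uniform approximation. Linear operators attain it, so training the hidden layer does not improve the exponent once stability is required.

Three questions remain open here. We do not know whether (9) is sharp for $2<p<\infty$. We have not proved the upper bound in (17) for the uniform error. Finally, the largest width exponent that (19) requires among all general sigmoids lies between $N+\frac14$ and $N+\frac12$, and we have not determined it.
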